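# What unified sharpness-aware minimization minimizes, and the exact radius at which it fails

Claude

*Autonomous unpublished manuscript*

**eTOC blurb**

The optimizer of the UFPS framework for federated segmentation perturbs the weights with a gradient from augmented data, then descends on the original data. This work identifies its limit and the exact perturbation radius at which convergence can fail.

**Highlights**

- With a shared ascent direction, the optimizer minimizes the loss it ascends, over a ball around the clean minimizer
- One explicit inequality separates global linear convergence from permanent oscillation
- For client-specific ascent directions, the critical radius is computed exactly, with and without masks

**THE BIGGER PICTURE** Strong data augmentation can imitate images from other hospitals, but training on such images can be unstable. One remedy lets the augmented data decide only where the ordinary gradient is evaluated. We show that this indirect use still trains the model on the augmented data, within a fixed distance of the ordinary solution. It can also cause an instability that smaller learning rates do not remove. In a convex model we determine exactly when this is possible and give a one-line safeguard.

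## SUMMARY

Unified Sharpness Aware Minimization (USAM) takes a normalized ascent step of length $\rho$ on an augmented loss $g$ and a descent step on a clean loss $f$. We analyze it at a fixed radius. Let $f$ have curvature in $[\mu,L]$ with $\mu>0$, let $g$ have curvature in $[\mu_g,L_g]$ with $\mu_g\ge0$, and let the ascent gradients have norm at least $\gamma$. For small learning rates, USAM converges linearly to the minimizer of $g$ over the ball of radius $\rho$ around the minimizer of $f$ whenever

$$\frac{\rho(L_g+\mu_g)}{\gamma}\left[\Big(\frac{L-\mu}{L+\mu}\Big)^2+\Big(\frac{L_g-\mu_g}{L_g+\mu_g}\Big)^2-1\right]<8 .$$

This holds in every dimension and for non-quadratic losses. Whenever the left side exceeds 8, there is a planar example that fails to converge at all small learning rates. We also find the exact thresholds for nonconvex clean losses, and for federations in which each client has its own losses and sparse mask.

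**Keywords:** Federated Learning; Sharpness-Aware Minimization; Data Augmentation; Stability

## 1 INTRODUCTION

Sharpness-aware minimization (SAM) [2] moves the weights a distance $\rho$ uphill, evaluates the gradient there, and applies it to the original weights. In their framework for partially annotated federated segmentation, Jiang, Ma, Zeng and Ying [1] use different data in these two steps. The ascent uses strongly augmented images, meant to approximate a distribution common to all clients, and the descent uses the original images. They call the method USAM, and its masked version sUSAM. (Elsewhere, "USAM" often means unnormalized SAM, a different algorithm.)

They argue that this indirect use of augmentation protects training from instability. Their convergence theorems do not test the claim, because they use one loss in both steps and obtain rates by shrinking the radius. Their experiments use two losses and a fixed radius.

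*What does the method minimize when the two losses differ, and when is it stable?*

The usual fixed-radius argument is unavailable. With one convex loss, the gradient at the perturbed point has a nonnegative inner product with the gradient at the current point. With two losses this fails, and neither loss need decrease. We instead build a Lyapunov function that also involves a moving average of past perturbations. Our contributions are as follows.

- We identify the fixed points when clients share their ascent direction (Proposition 1).
- We prove global linear convergence below an explicit critical radius and construct non-convergent runs above it (Theorems 1 and 2). This is the main result.
- We find the exact critical radii for nonconvex clean losses and for client-specific ascent, with and without masks (Theorems 3 and 4).

## 2 RELATED WORK

### 2.1 SAM at a fixed radius

Si and Yun [3], Dai et al. [4] and Khanh et al. [5] analyze fixed-radius SAM with a single loss. Arguments that allow an arbitrary ascent direction treat the perturbation as a gradient error. They either leave a residual gradient of order $L\rho$ or need a vanishing radius [5,6]. Adly and Le [6] remove the residual for a single loss by clipping the perturbation, and the floor in Equation 3 below is clipping of the same form.

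Park et al. [7] show that SAM on a nonconvex loss can stop where only the perturbed gradient vanishes. They prove local attraction by monitoring the loss at the perturbed point, with $\rho\|\nabla^2f\|<\|\nabla f\|$ as a simple sufficient condition. Theorem 3 uses their descent argument with the optimal constant for a convex ascent loss. Theorem 1 reaches radii at which that argument fails.

### 2.2 Federated SAM and two-loss updates

The analysis in [1] follows FedSAM [8], and its masks follow sparse SAM [9]. FedLESAM [10] and FedSynSAM [11] estimate a global ascent direction from past models or synthetic data. FedSynSAM is the closest analysis with two different losses. It treats the angle between the two directions as an error term in a stationarity bound. Related updates occur in min-max unlearning [12]. We know of no earlier work that gives the exact stability boundary of the two-loss iteration.

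### 2.3 Tools

Minimization over a ball is the ball-proximal operator of Gruntkowska et al. [13]. Our moving average is a Zames–Falb multiplier [14], a tool brought to optimization by Lessard et al. [15]. Lemma 4 is an angle estimate of the kind used by Ryu et al. [16] for compositions of firmly nonexpansive maps, and we claim no novelty for it.

## 3 RESULTS

### 3.1 A motivating example

Take one client and $f(z)=\frac12\|z-z^*\|^2$. The USAM step becomes

$$w_{t+1}=(1-\eta)w_t+\eta\Big(z^*-\rho\frac{\nabla g(w_t)}{\|\nabla g(w_t)\|}\Big).\tag{Equation 1}$$

This is the Frank–Wolfe method [17] for *minimizing* $g$ over the ball of radius $\rho$ around $z^*$. A general clean loss distorts the Frank–Wolfe direction. The stability question is how much distortion the iteration tolerates.

### 3.2 Problem formulation

Client $i$ has a clean loss $f_i$, an augmented loss $g_i$, and a fixed diagonal mask $M_i$ with entries in $\{0,1\}$. Its local step is

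$$w\leftarrow w-\eta\nabla f_i\Big(w+\rho M_i\frac{\nabla g_i(w)}{\|\nabla g_i(w)\|}\Big).\tag{Equation 2}$$

This is the Euclidean update analyzed in [1], with the ascent taken on augmented data as in Algorithm 3 of that paper. USAM has $M_i=I$, and sUSAM allows any masks. After $K$ local steps, the server averages the models with fixed weights.

We consider two regimes.

- **Unified ascent.** All clients share $g$ and $M$, and $K=1$. A round is then Equation 2 for the averaged clean loss $f$. This is the ideal that the augmentation in [1] aims at. It can be enforced by averaging the ascent gradients before normalizing.
- **Client-specific ascent.** The losses and masks differ between clients, and $K$ is arbitrary.

Call a run *$\gamma$-strong* if all its ascent gradients have norm at least $\gamma>0$. Such a run is also a run of the *floored* iteration

$$w\leftarrow w-\eta\nabla f_i\Big(w+\rho M_i\frac{\nabla g_i(w)}{\max\{\|\nabla g_i(w)\|,\gamma\}}\Big).\tag{Equation 3}$$

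Our convergence results hold for every run of Equation 3, and hence for every $\gamma$-strong run of Equation 2. Our counterexamples are $\gamma$-strong, so they apply to both. Lemma 1 gives a condition on the losses that makes a run $\gamma$-strong.

Write $\mathcal S(a,b)$ for the $a$-strongly convex functions on $\mathbb R^d$ with $b$-Lipschitz gradient. Unless stated otherwise, clean losses lie in $\mathcal S(\mu,L)$ with $\mu>0$, and augmented losses lie in $\mathcal S(\mu_g,L_g)$ with $\mu_g\ge0$ and $L_g>0$. Put

$$\kappa=\frac L\mu,\qquad h=\frac{L-\mu}{L+\mu},\qquad \theta=\arcsin h,\qquad h_g=\frac{L_g-\mu_g}{L_g+\mu_g},\qquad s=\frac{\rho L_g}{\gamma}.$$

Thus $s$ is the radius in dimensionless units. Let $B$ be the closed ball of radius $\rho$ around the origin.

### 3.3 The limit of unified ascent

**Proposition 1.** *Consider unified ascent with $M=I$, any differentiable $f$, and any differentiable convex $g$. A point $w$ with $\nabla g(w)\ne0$ is fixed by Equation 2 if and only if it minimizes $g$ over $z+B$ for some stationary point $z$ of $f$.*

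*Proof.* By convexity, $w$ minimizes $g$ over $z+B$ exactly when it minimizes $\langle\nabla g(w),\cdot\rangle$ there. This means $z=w+\rho\nabla g(w)/\|\nabla g(w)\|$. The point $w$ is fixed exactly when this $z$ is stationary. ∎

*The loss used for ascent is the one being minimized, and the clean loss only positions the constraint.* In particular, every clean minimizer $z$ with $\nabla g\ne0$ on $z+B$ produces a fixed point, however sharp $f$ is at $z$.

### 3.4 The critical radius for unified ascent

**Strongly convex clean losses.** For $M=I$, define

$$S=\frac{\rho(L_g+\mu_g)}{\gamma}\,(h^2+h_g^2-1).\tag{Equation 4}$$

Theorem 1 in Note S2 shows that if $S<8$, every floored run with a small learning rate converges linearly to the same point. Theorem 2 in Note S3 shows that for every choice of parameters with $S>8$, some pair of losses has bounded runs that never converge.

The obstruction in Theorem 2 is a local instability in the plane. Thus higher dimensions and non-quadratic losses do not lower the threshold. This is not automatic: the heavy-ball method can be stable on all quadratics in a class and still cycle on another function in it [15].

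Two special cases are worth noting.

- If $h^2+h_g^2\le1$, every radius is safe. For $\kappa_g=L_g/\mu_g<\infty$, this condition reads $(\sqrt\kappa-1)(\sqrt{\kappa_g}-1)\le2$. It is Strang's condition [18] for $GH+HG$ to be positive semidefinite for all positive definite $H,G$ with condition numbers $\kappa,\kappa_g$.
- If $g$ is merely convex, the condition $S<8$ becomes $s<8\big(\frac{\kappa+1}{\kappa-1}\big)^2$.

**Nonconvex clean losses.** For any smooth $f$ that is bounded below, the perturbed points approach stationarity with no error floor if $s<8$. With a common mask the condition is $s<4$. Both constants are optimal (Theorem 3 in Note S4).

### 3.5 The critical radius for client-specific ascent

Let the augmented losses be convex. Put $p=3$ for USAM and $p=4$ for sUSAM, and define

$$s_p(\theta)=\frac{\cos\theta}{\cos^p\frac{\pi-\theta}{p}}.\tag{Equation 5}$$

Theorem 4 in Note S4 shows that for $s<s_p(\theta)$, a round with a small learning rate is a contraction. This holds for any number of clients and local steps, with no bound on heterogeneity. For $s>s_p(\theta)$, there can be three fixed points even though all losses are convex.

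**Table 1. Exact critical values of $s=\rho L_g/\gamma$ for a globally attracting fixed point, with convex augmented losses.**

| Regime | Critical value | $\kappa=1$ | $\kappa=3$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|
| Unified USAM | $8/\sin^2\theta$ | $\infty$ | 32 | 8.33 | 8 |
| Client-specific USAM | $s_3(\theta)$ | 8 | 3.26 | 0.345 | $\approx3.08/\sqrt\kappa$ |
| Client-specific sUSAM | $s_4(\theta)$ | 4 | 2.19 | 0.297 | $\approx2.75/\sqrt\kappa$ |

At equal $\gamma$ and $L_g$, sharing the ascent direction enlarges the safe radius by a factor of order $\sqrt\kappa$ for large $\kappa$.

## 4 DISCUSSION

The stability claim of [1] holds in a precise range. At fixed curvature, a larger augmented gradient makes the method safer. The danger is an augmented gradient that is small compared with $\rho L_g$, because its direction then turns quickly.

This gives a safeguard for unified USAM. At any radius, a floor

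$$\gamma>\tfrac18\,\rho(L_g+\mu_g)\max\{h^2+h_g^2-1,\,0\}$$

guarantees convergence for small learning rates, and the constant $\frac18$ cannot be reduced.

The results concern fixed masks and plain gradient steps. They do not cover the adaptive scaling, AdamW updates and gradient-dependent masks used in the experiments of [1]. The augmented loss is assumed convex, and sampling noise is treated only in Theorem 4. We make no claim at equality in the thresholds, or about segmentation accuracy.

## 5 SUPPLEMENTAL INFORMATION

### Note S1. Notations and basic lemmas

Let $\Pi$ be the Euclidean projection onto $B$, let $z^*$ minimize the averaged clean loss, and put $\bar L=(L+\mu)/2$. Dropping the client index, define

$$y(w)=\frac\rho\gamma\nabla g(w),\qquad T(w)=w+M\,\Pi(y(w)),\qquad F=\nabla f\circ T .$$

Equation 3 is $w\leftarrow w-\eta F(w)$. The map $T$ is $(1+s)$-Lipschitz, so $F$ is $\Lambda$-Lipschitz with $\Lambda=L(1+s)$. The symbol $\Delta$ denotes the difference of a quantity at two points.

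We use two standard facts.

**(F1)** If $\varphi\in\mathcal S(a,b)$, then $\|\Delta\nabla\varphi-\frac{a+b}2\Delta w\|\le\frac{b-a}2\|\Delta w\|$. This restates [19, Theorems 2.1.5 and 2.1.12]. In particular, $\|\Delta y\|^2\le s\langle\Delta y,\Delta w\rangle$.

**(F2)** For $q\in B$, we have $\langle y-\Pi y,\,q-\Pi y\rangle\le0$. Consequently $\|\Delta\Pi y\|^2\le\langle\Delta\Pi y,\Delta y\rangle$.

The examples use the Huber function $\chi_\varepsilon\in\mathcal S(0,1)$, given by $\chi_\varepsilon(0)=0$ and $\chi_\varepsilon'(\tau)=\max\{-\varepsilon,\min\{\tau,\varepsilon\}\}$.

**Lemma 1** (Invariant ball). *Let $\eta\le1/\bar L$. Every ball centered at $z^*$ with radius at least $\kappa\rho+\max_i\|\nabla f_i(z^*)\|/\mu$ is preserved by the local steps and by averaging. For unified ascent, every radius of at least $\kappa\rho$ gives a ball preserved by a round. A run started in such a ball is $\gamma$-strong if all $\|\nabla g_i\|\ge\gamma$ on it.*

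*Proof.* By (F1), the map $w\mapsto w-\eta\nabla f_i(w)$ is $(1-\eta\mu)$-Lipschitz. The perturbation changes the gradient by at most $L\rho$. Hence the next point $w^+$ satisfies

$$\|w^+-z^*\|\le(1-\eta\mu)\|w-z^*\|+\eta\|\nabla f_i(z^*)\|+\eta L\rho .$$

Balls are convex, so averaging preserves them. For unified ascent, apply the estimate to $f$ itself. ∎

**Lemma 2** (Error bound). *If $M=I$, then $\|\Delta w\|\le(1+s)\|\Delta T\|$.*

*Proof.* By (F1) and (F2), $\|\Delta y\|^2\le s\langle\Delta y,\Delta w\rangle\le s\langle\Delta y,\Delta T\rangle$. So $\|\Delta\Pi y\|\le\|\Delta y\|\le s\|\Delta T\|$. Finally, $\Delta w=\Delta T-\Delta\Pi y$. ∎

### Note S2. Proof of Theorem 1

Assume $S<8$. Set

$$(m,k)=\Big(\frac{\rho(L_g+\mu_g)}{2\gamma},\,h_g\Big)$$

if this gives $m\ge1$. Otherwise $s<2$, and we set $(m,k)=(1,1)$. In both cases $\hat g=(\rho/\gamma)g$ lies in $\mathcal S(m(1-k),m(1+k))$. Put

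$$\nu=1-h^2\in(0,1],\qquad \delta=4-m(k^2-\nu).$$

Then $\delta$ equals $4-S/2$ in the first case and $4-h^2$ in the second. Hence $0<\delta\le5m$.

**Lemma 3** (Key identity). *For vectors $X,Y,Q,z,\xi$, put $b=2Q+2\nu\xi-m\nu z$. Then*

$$\begin{aligned}
&\|Y-mX-b\|^2+\big(m^2k^2\|X\|^2-\|Y-mX\|^2\big)\\
&\qquad+m^2\nu\big(h^2\|z\|^2-\|X+z\|^2\big)+4\langle Y-Q,Q\rangle\\
&=-m\delta\|X\|^2+4m\langle X,X+Q\rangle-4\nu\langle mz-\xi,\;mX+Q+\nu\xi\rangle\\
&\qquad-4\nu\langle Y-Q,\xi\rangle+2m\nu\langle Y,z\rangle .
\end{aligned}$$

*Proof.* Both sides expand to

$$\begin{aligned}
&m^2(k^2-\nu)\|X\|^2+4m\langle X,Q\rangle+4m\nu\langle X,\xi\rangle-4m^2\nu\langle X,z\rangle+8\nu\langle Q,\xi\rangle\\
&\quad-4m\nu\langle Q,z\rangle+4\nu^2\|\xi\|^2-4m\nu^2\langle\xi,z\rangle-4\nu\langle Y,\xi\rangle+2m\nu\langle Y,z\rangle .\qquad∎
\end{aligned}$$

**Theorem 1.** *Consider unified ascent with $M=I$ and $S<8$. Let $0<\eta\bar L\le\delta/(172m^3)$, and put $\lambda=\eta\bar L\delta/(8m\kappa)$. Every run of Equation 3 satisfies*

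$$\|w_t-w^\circ\|^2\le\frac{\kappa^2(1+s)^4}{\lambda}(1-\lambda)^t\,\|w_0-w^\circ\|^2,$$

*where $w^\circ$ minimizes $g(w)+\frac{\gamma}{2\rho}\|w-z^*\|^2$ over $z^*+B$. If the run is $\gamma$-strong, then $w^\circ$ minimizes $g$ over $z^*+B$, and $\|w^\circ-z^*\|=\rho$.*

*Proof.* Divide $f$ by $\bar L$, multiply $\eta$ by $\bar L$, and translate. We may then assume

$$f\in\mathcal S(1-h,1+h),\qquad z^*=0,\qquad f(0)=0,\qquad \eta\le\frac{\delta}{172m^3}<1 .$$

**Step 1: variables.** For a sequence $a_t$, write $\dot a_t=(a_{t+1}-a_t)/\eta$. Put

$$y_t=\nabla\hat g(w_t),\qquad q_t=\Pi y_t,\qquad n_t=y_t-q_t,\qquad z_t=w_t+q_t,$$

and let $X=\dot w=-\nabla f(z)$, $Y=\dot y$ and $Q=\dot q$.

Define a moving average by $\bar q_0=q_0$ and $\bar q_{t+1}=(1-\eta\nu)\bar q_t+\eta\nu q_t$. It stays in $B$ and is used only in the analysis. Put

$$\zeta=q-\bar q,\qquad \xi=(m-1)\zeta,\qquad r=mz-\xi .$$

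Then

$$\dot z=X+Q,\qquad \dot n=Y-Q,\qquad \dot\zeta=Q-\nu\zeta,\qquad \dot r=mX+Q+\nu\xi .$$

Facts (F1) and (F2) give

$$\|X+z\|\le h\|z\|,\qquad \|Y-mX\|\le mk\|X\|,\qquad \langle Y-Q,Q\rangle\ge0.\tag{S1}$$

So all four terms on the left of Lemma 3 are nonnegative, and

$$-4m\langle X,\dot z\rangle+4\nu\langle r,\dot r\rangle+4\nu(m-1)\langle\dot n,\zeta\rangle-2m\nu\langle Y,z\rangle\le-m\delta\|X\|^2.\tag{S2}$$

**Step 2: the Lyapunov function.** Define

$$D_t=\max_{w\in\mathbb R^d,\;q\in B}\Big\{\langle y_t,w+q\rangle-\hat g(w)-\tfrac12\|q\|^2\Big\}.$$

The maximum is attained at $(w_t,q_t)$. Let

$$V_t=4mf(z_t)+2\nu\|r_t\|^2+4\nu(m-1)\langle n_t,\zeta_t\rangle-2m\nu D_t .$$

Omitting the index $t$ on the right, the four increments satisfy

$$\begin{aligned}
f(z_{t+1})-f(z_t)&\overset{(1)}{\le}-\eta\langle X,\dot z\rangle+\eta^2\|\dot z\|^2,\\
\|r_{t+1}\|^2-\|r_t\|^2&=2\eta\langle r,\dot r\rangle+\eta^2\|\dot r\|^2,\\
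\langle n_{t+1},\zeta_{t+1}\rangle-\langle n_t,\zeta_t\rangle&\overset{(2)}{\le}\eta\langle\dot n,\zeta\rangle+\eta^2\|\dot n\|\|\dot\zeta\|,\\
D_{t+1}-D_t&\overset{(3)}{\ge}\eta\langle Y,z\rangle .
\end{aligned}$$

Here (1) holds because $\nabla f$ is 2-Lipschitz. In (2) we dropped $\eta\langle n,\dot\zeta\rangle=\eta\langle n,Q\rangle-\eta\nu\langle n,\zeta\rangle$. This is nonpositive by (F2), since $q_{t+1}$ and $\bar q_t$ lie in $B$. For (3), insert $(w_t,q_t)$ in the maximum defining $D_{t+1}$.

Combining these with (S2) gives

$$V_{t+1}-V_t\le-\eta m\delta\|X_t\|^2+\eta^2E_t,\qquad E=4m\|\dot z\|^2+2\|\dot r\|^2+4m\|\dot n\|\|\dot\zeta\| .\tag{S3}$$

**Step 3: the second-order terms.** Fix a horizon $R$, and write $[a]=(\sum_{t<R}\|a_t\|^2)^{1/2}$. By (S1),

$$\|Q\|^2+\|\dot n\|^2\le\|Y\|^2\le4m^2\|X\|^2 .$$

Also $\nu\zeta_{t+1}=(1-\eta\nu)\nu\zeta_t+\eta\nu Q_t$, so convexity gives

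$$\|\nu\zeta_{t+1}\|^2\le(1-\eta\nu)\|\nu\zeta_t\|^2+\eta\nu\|Q_t\|^2 .$$

Summing and using $\zeta_0=0$ yields $[\nu\zeta]\le[Q]\le2m[X]$. Since $m\ge1$, it follows that

$$[\dot z]\le3m[X],\qquad[\dot r]\le3m^2[X],\qquad[\dot n]\le2m[X],\qquad[\dot\zeta]\le4m[X].$$

Therefore $\sum_{t<R}E_t\le(36m^3+18m^4+32m^3)[X]^2\le86m^4[X]^2$. By (S3) and the bound on $\eta$,

$$\frac{\eta m\delta}{2}\sum_{t<R}\|X_t\|^2\le V_0-V_R.\tag{S4}$$

**Step 4: the limit.** The run is bounded by Lemma 1, so $V_R$ is bounded. Hence $\sum\|X_t\|^2<\infty$, and Step 3 gives $\sum\|\zeta_t\|^2<\infty$. Thus $\zeta_t\to0$, and $z_t\to0$ because $\|X_t\|\ge(1-h)\|z_t\|$.

By Lemma 2, $(w_t)$ is a Cauchy sequence. Its limit $w^\circ$ is the unique solution of $T(w^\circ)=0$. Since $-w^\circ=\Pi y(w^\circ)$, fact (F2) gives

$$\langle\nabla\hat g(w^\circ)+w^\circ,\;w-w^\circ\rangle\ge0\qquad\text{for all }w\in B.$$

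So $w^\circ$ minimizes $\hat g+\frac12\|\cdot\|^2$ over $B$.

If the run is $\gamma$-strong, then $\|\nabla g(w^\circ)\|\ge\gamma$. Hence $w^\circ=-\rho\nabla g(w^\circ)/\|\nabla g(w^\circ)\|$, and it minimizes $g$ over $B$ as in Proposition 1.

**Step 5: the rate.** By Step 4, $V_R\to-2m\nu D^\circ$, where $D^\circ=-\hat g(w^\circ)-\frac12\|w^\circ\|^2$. Inserting $(w^\circ,-w^\circ)$ in the maximum shows that $D_0\ge D^\circ$. Thus (S4) gives

$$\frac{\eta m\delta}2\sum_{t\ge0}\|X_t\|^2\le4mf(z_0)+2\nu m^2\|z_0\|^2\overset{(4)}{\le}4m^2\kappa\|X_0\|^2 .$$

In (4) we used $m\ge1$ and two consequences of strong convexity:

$$f(z_0)\le\frac{\|X_0\|^2}{2(1-h)}\le\frac\kappa2\|X_0\|^2,\qquad \nu\|z_0\|^2\le\kappa\|X_0\|^2 .$$

Every tail of a run is itself a run. So $A_t=\sum_{j\ge t}\|X_j\|^2$ satisfies $\lambda A_t\le\|X_t\|^2=A_t-A_{t+1}$ for all $t$. It follows that

$$\|X_t\|^2\le A_t\le\lambda^{-1}(1-\lambda)^t\|X_0\|^2 .$$

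Finally, Lemma 2 gives $\|w_t-w^\circ\|\le\frac{1+s}{1-h}\|X_t\|$, while $\|X_0\|\le(1+h)(1+s)\|w_0-w^\circ\|$. ∎

### Note S3. Proof of Theorem 2

**Theorem 2.** *Suppose $S>8$. There are $f\in\mathcal S(\mu,L)$ and $g\in\mathcal S(\mu_g,L_g)$ on $\mathbb R^2$, and a disc centered at the origin, with the following property. Take any $w_0\ne0$ in the disc and any learning rates $0<\eta_t\le\mu/\Lambda^2$ with $\sum\eta_t=\infty$. Then the unified USAM run stays in the disc, is $\gamma$-strong, and does not converge.*

*Proof.* Choose $\gamma'>\gamma$ with $S'=S\gamma/\gamma'>8$, and put $\bar L_g=(L_g+\mu_g)/2$.

**Step 1: the losses.** Since $h^2+h_g^2>1$, both $h$ and $h_g$ are positive, and $|h-h_g|\le1\le h+h_g$. So some $v\in\mathbb R^2$ has $\|v\|=h$ and $\|v-e_1\|=h_g$. Choose reflections $U,U'$ across lines with $Ue_1=-v/h$ and $U'e_1=(v-e_1)/h_g$. Put

$$H=\bar L(I+hU),\qquad G=\bar L_g(I+h_gU').$$

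Then $He_1=\bar L(e_1-v)$ and $Ge_1=\bar L_gv$. For suitable unit vectors $a,a'$,

$$H=\mu I+(L-\mu)aa^\top,\qquad G=\mu_gI+(L_g-\mu_g)a'a'^\top .$$

Let $\varrho=(\gamma'-\gamma)/L_g$ and $\varepsilon=\mu\varrho/(4\Lambda)$. Define

$$\begin{aligned}
f(z)&=\tfrac\mu2\|z-\rho e_2\|^2+(L-\mu)\chi_\varepsilon(\langle a,z-\rho e_2\rangle),\\
g(w)&=\gamma'\langle e_2,w\rangle+\tfrac{\mu_g}2\|w\|^2+(L_g-\mu_g)\chi_\varepsilon(\langle a',w\rangle).
\end{aligned}$$

These functions lie in the required classes, and $\|\nabla g\|\ge\gamma$ on the disc $\|w\|\le\varrho$. We have $F(0)=0$. By Lemma 2, this is the only zero of $F$.

**Step 2: the disc is invariant.** Removing the two Huber terms changes $F$ by at most $(L+\mu s)\varepsilon\le\Lambda\varepsilon$. The remaining field is

$$F_0(w)=\mu\Big(w+\Pi\big(\tfrac\rho\gamma(\gamma'e_2+\mu_gw)\big)-\Pi\big(\tfrac\rho\gamma\gamma'e_2\big)\Big).$$

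Monotonicity of $\Pi$ gives $\langle w,F_0(w)\rangle\ge\mu\|w\|^2$.

If $\varrho/2\le\|w\|\le\varrho$, it follows that $\langle w,F(w)\rangle\ge\frac\mu2\|w\|^2$. Hence

$$\|w-\eta_tF(w)\|^2\le(1-\eta_t\mu+\eta_t^2\Lambda^2)\|w\|^2\le\|w\|^2 .$$

If $\|w\|\le\varrho/2$, the next point has norm at most $(1+\eta_t\Lambda)\|w\|\le\varrho$.

**Step 3: the origin repels.** Near the origin, $F$ is smooth, with Jacobian

$$J=H\Big(I+\frac\rho{\gamma'}e_1e_1^\top G\Big)$$

at $0$. Its determinant is $\mu L(1+\rho G_{11}/\gamma')>0$. Since $2\langle v,e_1-v\rangle=1-h^2-h_g^2$,

$$\operatorname{tr}J=2\bar L+\frac\rho{\gamma'}\langle Ge_1,He_1\rangle=\bar L\Big(2-\frac{S'}4\Big)<0 .$$

Both eigenvalues of $J$ therefore have negative real part. By Lyapunov's theorem, some $P\succ0$ satisfies $PJ+J^\top P=-I$. Then $\langle Pw,F(w)\rangle\le0$ near the origin. In that neighborhood, no step with a positive learning rate decreases $\langle w,Pw\rangle$.

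Suppose the run converges. Since $\sum\eta_t=\infty$, its limit is a zero of $F$, hence the origin. But $\|w_{t+1}\|\ge(1-\eta_t\Lambda)\|w_t\|>0$ for all $t$. So $\langle w_t,Pw_t\rangle$ is positive and eventually nondecreasing, a contradiction. ∎

### Note S4. Proof of Theorems 3 and 4

In this note the augmented losses lie in $\mathcal S(0,L_g)$. Recall that $p=3$ without masks and $p=4$ with masks, so $s_3(0)=8$ and $s_4(0)=4$.

**Lemma 4** (Angle estimate). *Let $\Delta w\ne0$, and let a unit vector $n$ make an angle at most $\vartheta<\pi/2$ with $\Delta w$. Then*

$$\langle n,\Delta T\rangle\ge\cos\vartheta\,\Big(1-\frac{s}{s_p(\vartheta)}\Big)\|\Delta w\| .$$

*Proof.* Put $x_0=s\Delta w$, $x_1=\Delta y$, $x_2=\Delta\Pi y$, and, if $p=4$, $x_3=Mx_2$. Then $\Delta T=\Delta w+x_{p-1}$. It suffices to prove

$$-\langle n,x_{p-1}\rangle\le\|x_0\|\cos^p\frac{\pi-\vartheta}p .$$

Assume that the left side is positive. By (F1), (F2) and $M^2=M$, we have $\|x_j\|^2\le\langle x_j,x_{j-1}\rangle$. In particular, all $x_j$ are nonzero.

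For $1\le j<p$, let $\alpha_j$ be the angle between $x_{j-1}$ and $x_j$, so that $\|x_j\|\le\|x_{j-1}\|\cos\alpha_j$. Let $\alpha_p$ be the angle between $x_{p-1}$ and $-n$. All these angles are below $\pi/2$. By the triangle inequality for angles, their sum is at least $\pi-\vartheta$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

$$-\langle n,x_{p-1}\rangle\le\|x_0\|\prod_{j=1}^p\cos\alpha_j\le\|x_0\|\cos^p\frac{\pi-\vartheta}{p}.\qquad∎$$

**Theorem 3.** *Consider unified ascent. Let $f$ be bounded below with $L$-Lipschitz gradient, but not necessarily convex. Suppose $c=1-s/s_p(0)>0$ and $\eta\le c/(L(1+s)^2)$. Then every run of Equation 3, with $z_t=T(w_t)$, satisfies*

$$\sum_{t\ge0}\|\nabla f(z_t)\|^2\le\frac{2\,(f(z_0)-\inf f)}{c\,\eta}.$$

*If $s>s_p(0)$, there is a planar example with $\gamma$-strong runs along which $\nabla f(z_t)\not\to0$, for every sufficiently small $\eta$.*

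*Proof.* Lemma 4 with $\vartheta=0$ gives $\langle\Delta w,\Delta T\rangle\ge c\|\Delta w\|^2$. Apply this to $\Delta w=-\eta\nabla f(z_t)$. Smoothness gives

$$f(z_{t+1})\le f(z_t)-\eta\Big(c-\frac{\eta L(1+s)^2}2\Big)\|\nabla f(z_t)\|^2,$$

and summing proves the bound.

For $p=3$ and $s>8$, apply Theorem 2 with $\mu_g=0$ and $h^2>8/s$. By Lemma 2, $\nabla f(z_t)\to0$ would force the run to converge.

For $p=4$ and $s>4$, choose $\gamma'>\gamma$ with $s'=s\gamma/\gamma'>4$. Let $\varepsilon=(\gamma'-\gamma)/L_g$, $u=(e_1-e_2)/\sqrt2$, $M=e_2e_2^\top$, and

$$g(w)=\gamma'\langle u,w\rangle+L_g\chi_\varepsilon(\langle e_1,w\rangle).$$

Then $\|\nabla g\|\ge\gamma$ everywhere. The map $T$ adds a function of the first coordinate to the second, so it is a homeomorphism. Its Jacobian at the origin is $A=I+\frac{s'}2e_2e_1^\top$.

Let $f$ be the quadratic with minimizer $T(0)$ and Hessian $H=uu^\top+\tau I$. For small $\tau>0$, we have $\operatorname{tr}(HA)=1-s'/4+2\tau<0$ and $\det(HA)>0$. Step 3 of Theorem 2 shows that $w_t\not\to0$ whenever $w_0\neq0$ and $\eta\Lambda<1$. Hence $\nabla f(z_t)\not\to0$. ∎

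**Theorem 4.** *Consider client-specific ascent, and put $\sigma=\mu\cos\theta\,(1-s/s_p(\theta))$.*

*(a) If $s<s_p(\theta)$ and $\eta\le\sigma/\Lambda^2$, a round of Equation 3 is a contraction with factor $(1-\eta\sigma)^{K/2}$. All runs converge linearly to its unique fixed point.*

*(b) Suppose $s<s_p(\theta)$ and $\eta\le\sigma/(2\Lambda^2)$. Let each step use an independent, identically distributed triple $(f,g,M)$ from the same classes, with $\mathbb E\|F(0)\|^2<\infty$. Then $\mathbb EF$ has a unique zero $w^\circ$, and*

$$\mathbb E\|w_t-w^\circ\|^2\le(1-\eta\sigma)^t\|w_0-w^\circ\|^2+\frac{2\eta}\sigma\,\mathbb E\|F(w^\circ)\|^2 .$$

*(c) If $s>s_p(\theta)$, there is a federation with $K=1$ and $\|\nabla g_i\|\ge\gamma$ everywhere that has at least three fixed points for every $\eta>0$. Without masks, two clients in the plane suffice.*

*Proof of (a) and (b).* Fix a client and two distinct points. Choose a unit vector $v$ with $\Delta T=\|\Delta T\|v$, and put $x'=\Delta w-h\|\Delta w\|v$. Then $\|x'\|\ge(1-h)\|\Delta w\|$, and $x'$ makes an angle at most $\theta$ with $\Delta w$. Therefore

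$$\langle\Delta w,\Delta F\rangle\overset{(1)}{\ge}\bar L\big(\langle\Delta w,\Delta T\rangle-h\|\Delta w\|\|\Delta T\|\big)=\bar L\langle x',\Delta T\rangle\overset{(2)}{\ge}\sigma\|\Delta w\|^2 .$$

Here (1) is (F1), and (2) is Lemma 4 with $n=x'/\|x'\|$ and $\vartheta=\theta$.

A local step thus multiplies squared distances by at most $1-2\eta\sigma+\eta^2\Lambda^2\le1-\eta\sigma$. Composing $K$ steps and averaging proves (a).

The field $\mathbb EF$ obeys the same monotonicity and Lipschitz bounds, so it has a unique zero by the contraction principle. The quantity $d_t=\mathbb E\|w_t-w^\circ\|^2$ satisfies

$$d_{t+1}\le(1-2\eta\sigma+2\eta^2\Lambda^2)\,d_t+2\eta^2\,\mathbb E\|F(w^\circ)\|^2 .$$

The coefficient of $d_t$ is at most $1-\eta\sigma$, and iterating proves (b).

*Proof of (c).* Put $\beta=(\pi-\theta)/p$. Choose $\gamma'>\gamma$ with $s'=s\gamma/\gamma'>s_p(\theta)$, and let $\varepsilon=(\gamma'-\gamma)/L_g$. We work in a plane $W\subset\mathbb R^d$ containing $x=(1,\dots,1)/\sqrt d$. Write $e(\varphi)$ for the unit vector of $W$ at oriented angle $\varphi$ from $x$.

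- For $p=3$, take $d=2$, $W=\mathbb R^2$ and $M_1=I$.
- For $p=4$, take $\alpha\in(0,\pi)$ close to $3\beta$ with $\cos^2\alpha=\ell/d$ for integers $0<\ell<d$. Let $M_1$ keep the first $\ell$ coordinates, and let $W=\operatorname{span}\{x,M_1x\}$. On $W$, the mask projects onto a line whose angle with $x$ has squared cosine $\ell/d$. Orient $W$ so that $e(\alpha)$ spans this line.

Since $\|\cos\theta\,e(-\theta)-x\|=h$, there is a reflection $U$ such that $H=\bar L(I+hU)$ satisfies $Hx=\bar L\cos\theta\,e(-\theta)$. The spectrum of $H$ lies in $[\mu,L]$. With $u=e(2\beta+\pi/2)$, define

$$g_1(w)=\gamma'\langle u,w\rangle+L_g\chi_\varepsilon(\langle e(\beta),w\rangle),\qquad f_1(z)=\tfrac12\big\langle z-\rho M_1u,\;H(z-\rho M_1u)\big\rangle .$$

Then $\|\nabla g_1\|\ge\gamma$ everywhere, and $F_1(0)=0$.

Take $d$ equally weighted clients, obtained from this one by the cyclic shifts of the coordinates. The shifts fix $x$, and their average is $xx^\top$. The averaged field at $\tau x$ is therefore $\psi(\tau)x$, where $\psi(\tau)=\langle x,F_1(\tau x)\rangle$.

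The Jacobian of $T_1$ at the origin sends $x$ to

$$x+s'M_1(I-uu^\top)e(\beta)e(\beta)^\top x=x+s'\cos^2\!\beta\;M_1e(2\beta).$$

Using $e(-\theta)=-e(p\beta)$, we obtain

$$\psi'(0)=\bar L\cos\theta\,\big[\cos\theta-s'\cos^2\!\beta\,\langle e(p\beta),M_1e(2\beta)\rangle\big].$$

For $p=3$, the inner product is $\cos\beta$. For $p=4$, it is $\cos(4\beta-\alpha)\cos(\alpha-2\beta)$, which tends to $\cos^2\beta$ as $\alpha\to3\beta$. Since $s'\cos^p\beta>\cos\theta$, we get $\psi'(0)<0$ in both cases, once $\alpha$ is close enough to $3\beta$.

Finally, $\psi(0)=0$, and $\psi(\tau)=\tau\langle x,Hx\rangle+O(1)$ as $|\tau|\to\infty$ because the perturbation is bounded. So $\psi$ also has a positive zero and a negative zero. Each of the three zeros gives a fixed point. ∎

**Remark.** When $\mu_g=0$, the augmented losses in Theorems 2 and 4(c) are unbounded below. This is easily removed, since the relevant runs stay in a ball $C$. Carry out the construction with a slightly smaller constant $L_g'<L_g$, and add $\frac12(L_g-L_g')\operatorname{dist}(w,C)^2$ to each augmented loss. The losses become coercive and the runs are unchanged.

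## REFERENCES

1. L. Jiang, L. Y. Ma, T. Y. Zeng, and S. H. Ying. UFPS: A unified framework for partially-annotated federated segmentation in heterogeneous data distribution. arXiv:2311.09757, 2023.
2. P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
3. D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
4. Y. Dai, K. Ahn, and S. Sra. The crucial role of normalization in sharpness-aware minimization. *NeurIPS*, 2023.
5. P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.
6. S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
7. C. Park, U. Jang, E. K. Ryu, and I. Yang. Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818, 2025.
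8. Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.
9. P. Mi, L. Shen, T. Ren, Y. Zhou, X. Sun, R. Ji, and D. Tao. Make sharpness-aware minimization stronger: A sparsified perturbation approach. *NeurIPS*, 2022.
10. Z. Fan et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. arXiv:2405.18890, 2024.
11. Y. Gu, R. Jin, Z. Zhang, and H. Dai. Gradient compression may hurt generalization: A remedy by synthetic data guided sharpness aware minimization. arXiv:2602.11584, 2026.
12. J. Cai et al. Retain-neutral surrogates for min-max unlearning. arXiv:2605.05871, 2026.
13. K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: A new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.
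14. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6:89–108, 1968.
15. L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.
16. E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 194:569–619, 2022.
17. M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.
18. W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69:37–40, 1962.
19. Y. Nesterov. *Lectures on Convex Optimization*, 2nd edition. Springer, 2018.
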